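# Finite-Length Convergence in Federated Learning: Sharp Limits under Client-Wise KL Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the federated algorithm FedGiA bounds the total length of the iterates using a Kurdyka–Łojasiewicz property of each client loss. We determine what any algorithm can guarantee under this hypothesis. In dimension $n\ge3$, no deterministic algorithm always reaches a stationary point along a path of finite length, even if every client loss is $C^\infty$ and satisfies the Polyak–Łojasiewicz inequality. The best possible guarantee is finite $(n-1)$-variation. Randomization restores finite length, and the optimal expected length is $\Theta(n)$. More precisely, the attainable bounds $\phi_l$ on the expected number of jumps of size $2^{-l}$ are characterized, up to absolute constants, by $\sum_l1/\phi_l\lesssim1/n$.

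## I. Introduction

Federated learning (FL) trains one model on data that stay with many clients, with applications on mobile devices and in health care [2], [3]. For non-convex losses, one of the strongest statements made about an FL algorithm is that its iterates travel a finite distance and end at a stationary point. Zhou and Li argue in this way for FedGiA [1]. They assume smoothness, a bounded level set, and the Kurdyka–Łojasiewicz (KL) property of each client loss. The last hypothesis concerns the clients separately, whereas the conclusion concerns their average. We ask how much of the conclusion any algorithm can achieve.

### A. Related work

*KL-based analysis.* When the objective itself is a KL function, bounded sequences of many descent methods have finite length [4], [5]. Upper and lower bounds on the length of gradient descent appear in [6]. The proof of [1, Thm. IV.2] obtains finite length after transferring the KL property from the client losses to the augmented Lagrangian. The rates in [1, Thm. IV.4] use the same step.

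It is known that sums do not preserve the Polyak–Łojasiewicz (PL) inequality [7], and that gradient trajectories of smooth functions can spiral forever [4], [8]. Related convex examples are given in [9]. These are the closest earlier negative results. They concern particular dynamics and leave open whether another algorithm has finite length on every smooth problem.

*Oracle complexity.* Many works count the queries needed to find a small gradient, in high dimension [10], in fixed dimension [11]–[14], and asymptotically [15]. Such counts do not say how far the outputs must move when queries are unlimited. We borrow hyperplane cuts from [11]–[13], the resisting oracle from [16], and search along Peano curves from [17]. Prescribing a critical set through nested cells is also a classical idea; see [18].

*Online algorithms.* Our problem leads to chasing a shrinking set. The convex case is treated in [19]. On $N$ equidistant points, randomization lowers the cost from order $N$ to order $\log N$ [20]. Here the sets are only connected, and all scales matter at once. Our randomized method uses the perturbed leader of [21]. Our adversary draws on the cat-and-mouse game of [22] and the random-walk imbalance used in [23]. Following square roots of visit counts is a device from the study of cover times of trees [24].

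### B. Our contributions

We prove matching upper and lower bounds, summarized in Table I. The lower bounds allow derivatives of every order and arbitrarily slow convergence.

**Table I.** Optimal worst-case guarantees for $n\ge3$, with the level set scaled into the unit ball. Randomized bounds are in expectation.

| Methods | Length | Jumps of one given size $\rho$ | All sizes at once |
|---|---|---|---|
| Deterministic | $\infty$ | $\Theta_n(\rho^{-(n-1)})$ | finite $p$-variation iff $p\ge n-1$ |
| Randomized | $\Theta(n)$ | $\Theta(n\log(1/\rho))$ | $\sum_l1/\phi_l\lesssim1/n$ |

I) A deterministic method can guarantee finite length in the plane, but in no higher dimension. In particular, the finite-length estimate and the linear rate claimed in [1] fail under the stated assumptions. No deterministic redesign recovers finite length.

II) For randomized methods we obtain a summability criterion. It shows that the optimal jump count can be reached at any one scale, but not at all scales simultaneously.

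### C. Organization and notation

Section II defines the model, Section III gives two algorithms, and Section IV states the results. Section V concludes, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean and operator norms and $B_a$ for the open ball of radius $a$ about the origin. Constants with subscript $n$ depend only on $n$. The constants hidden in $\Theta$ and $\lesssim$ are absolute.

## II. Oracle-Based FL

There are $m\ge2$ clients with $C^1$ losses $f_i:\mathbb R^n\to\mathbb R$, bounded from below, where $n\ge2$. Put
$$f=\frac1m\sum_{i=1}^mf_i,\qquad f^*=\inf f .$$
A point $x$ is *stationary* if $\nabla f(x)=0$.

### A. Methods

**Definition II.1.** In round $k\ge1$, a *method* queries one point and receives the value and all existing derivatives of every $f_i$ there. After $k\ge0$ rounds it outputs a model $x^k$. Queries and outputs are arbitrary measurable functions of the earlier answers. For a *randomized* method they may also depend on a seed that is independent of the problem. A method *converges on a class* if, for each problem in the class, $x^k$ converges almost surely to a stationary point.

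Local evaluations at different points can be spread over several rounds. The definition therefore covers every scheme that makes finitely many derivative evaluations between outputs. The outputs need not be query points.

### B. Length, variation and jumps

**Definition II.2.** For $p\ge1$, the *$p$-variation* of the outputs is
$$V_p=\sup_{j_0<\dots<j_N}\Big(\sum_{i=1}^N\|x^{j_i}-x^{j_{i-1}}\|^p\Big)^{1/p}.$$
Their *length* is $V_1$. The *jump count* $J(\rho)$ is the supremum of all $N$ for which there are indices $j_1<j_1'\le j_2<j_2'\le\dots\le j_N<j_N'$ with $\|x^{j_i'}-x^{j_i}\|\ge\rho$ for every $i$.

The outputs converge exactly when $J(\rho)<\infty$ for all $\rho>0$, and
$$\rho^pJ(\rho)\le V_p^p. \tag{1}$$
The jump count measures how often a deployed copy of the model must be refreshed. Staying within $\rho$ of the outputs is possible with $J(\rho)$ refreshes, and staying closer than $\rho/2$ requires at least that many.

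## III. Algorithmic Design

Both algorithms know a Lipschitz constant $r$ of the gradients, and know that the initial level set lies in $B_1$. They search exhaustively and serve to show that the lower bounds are attained. While a net is being queried, the previous output is repeated.

### A. Sweeping and cutting

**Algorithm 1.** Set $Q_0=[-1,1]^n$, $z=0$ and $G=2r\sqrt n$. In epoch $j=0,1,\dots$, do the following.

1. Let $E_j$ be the section of the box $Q_j$ that bisects a longest side. By (F1) in Appendix A, choose a surjection $\gamma_j:[0,1]\to E_j$ with
$$\|\gamma_j(t)-\gamma_j(t')\|\le K_j|t-t'|^{1/(n-1)},\qquad K_j=c_n\operatorname{diam}Q_j .$$
Set $t=0$.
2. For $i=1,2,\dots$, as long as $t<1$:
   - output $x=\gamma_j(t)$, and query $x$ and a finite $2^{-i}$-net of $Q_j$;
   - replace $z$ by a point of least value among $z$ and these points;
   - increase $t$ by $\big((f(x)-f(z))/(2GK_j)\big)^{n-1}$.
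3. Let $Q_{j+1}$ be the half of $Q_j$ cut off by $E_j$ that contains $z$.

The output moves along a section in one direction only. It leaves the section once a stationary point is known to lie strictly on one side.

### B. Perturbed leaders

Let $\varrho_i=2^{-2^{i+2}}$ for $i\ge0$. Choose maximal $\varrho_i$-separated subsets $\mathcal N_i$ of $\overline{B_1}$ with $\mathcal N_0\subset\mathcal N_1\subset\cdots$. The *parent* of a point of $\mathcal N_{i+1}$ is a fixed nearest point of $\mathcal N_i$.

A *branch* is a sequence $v=(v_0,v_1,\dots)$ in which $v_i\in\mathcal N_i$ is the parent of $v_{i+1}$. Every net point lies on a branch. Each branch has a limit $x(v)$, and
$$\|x(v)-v_i\|<2\varrho_i. \tag{2}$$

**Algorithm 2.** The input is a positive nondecreasing sequence $(\phi_l)_{l\ge1}$. Put $a_i=1/\phi_{2^i}$. Draw independent standard exponentials $e_{i,w}$ for $i\ge0$ and $w\in\mathcal N_i$, and set
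$$X(v)=\sum_{i\ge0}a_ie_{i,v_i}.$$
Let $\mathcal T_0$ be the set of all branches. In phase $t=0,1,\dots$, do the following.

1. Output $x(v^t)$, where $v^t$ maximizes $X$ on $\mathcal T_t$.
2. Query $\mathcal N_t$ and set
$$\mathcal T_{t+1}=\{v\in\mathcal T_t:\ f(v_t)\le\min\nolimits_{\mathcal N_t}f+4r\varrho_t\}.$$

## IV. Convergence Analysis

**Assumption IV.1.** Each $\nabla f_i$ is $r$-Lipschitz.

**Assumption IV.2.** The level set $\{f\le f(0)\}$ lies in $B_1$.

**Assumption IV.3.** Each $f_i$ is $C^\infty$, has a unique minimizer, and satisfies
$$\|\nabla f_i\|^2\ge c_0r\,(f_i-\min f_i)\quad\text{on }\mathbb R^n,$$
where $c_0>0$ is the absolute constant in the proof of Lemma B.1.

Fix $m$, $n$ and $r$. Let $\mathcal P$ be the class of problems satisfying the first two assumptions, and $\mathcal P_{\rm KL}$ the class satisfying all three. Assumption IV.3 makes every $f_i$ a KL function with exponent $1/2$, so it is stronger than the KL hypothesis of [1]. Our upper bounds hold on $\mathcal P$, and our lower bounds already hold on $\mathcal P_{\rm KL}$.

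### A. Deterministic methods

**Theorem IV.1.** Algorithm 1 converges on $\mathcal P$ and satisfies $V_{n-1}\le C_n$. Hence $J(\rho)\le(C_n/\rho)^{n-1}$, and the length is bounded when $n=2$.

The exponent cannot be lowered, even if the bound is allowed to depend on the problem.

**Theorem IV.2.** Let $n\ge3$ and fix a deterministic method.

i) Let $\Psi>0$ satisfy $\rho^{n-1}\Psi(\rho)\to0$ as $\rho\to0$. There is a problem in $\mathcal P_{\rm KL}$ on which either the outputs have no stationary accumulation point, or
$$\limsup_{\rho\to0}J(\rho)/\Psi(\rho)=\infty .$$
Its objective is coercive, and all its stationary points are global minimizers.

ii) If the method converges on $\mathcal P_{\rm KL}$, then on some problem in $\mathcal P_{\rm KL}$ it has $V_p=\infty$ for every $1\le p<n-1$. Moreover, $\sup_{\mathcal P_{\rm KL}}J(\rho)\ge c_n'\rho^{-(n-1)}$ for all sufficiently small $\rho$, with $c_n'>0$.

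**Corollary IV.1.** Let $n\ge3$. In FedGiA, fix $k_0\ge1$, $\sigma\ge6r/m$, matrices $0\preceq H_i\preceq rI$, the initial values, and the sequence of selected client sets. There is a problem in $\mathcal P_{\rm KL}$, with $f^*$ as its only stationary value, on which the server iterates $x^t$ do not converge to a stationary point with finite length, and
$$\sum_t\sqrt{f(x^t)-f^*}=\infty .$$

**Remark IV.1.** With $H_i=rI$, this problem meets the assumptions of [1, Thm. IV.4] with exponent $1/2$, yet the linear rate stated there fails. The transfer of the KL property in [1] is valid when the losses are all real analytic or all semi-algebraic, although the exponent may change. This covers the examples tested in [1]. The corollary does not assert that the iterates of FedGiA fail to converge.

### B. Randomized methods

**Theorem IV.3.** Let $(\phi_l)_{l\ge1}$ be positive and nondecreasing, with
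$$\sum_{l\ge1}\frac1{\phi_l}\le\frac1{10n}.$$
On every problem in $\mathcal P$, Algorithm 2 converges almost surely to a global minimizer, and $\mathbb EJ(2^{-l})\le\phi_l$ for all $l\ge1$.

A condition of this form is also necessary.

**Theorem IV.4.** Let $n\ge3$. For any randomized method that converges on $\mathcal P_{\rm KL}$, put $\Phi_l=\sup_{\mathcal P_{\rm KL}}\mathbb EJ(2^{-l})$. Then, with $1/\infty=0$,
$$\sum_{l\ge8}\frac1{\Phi_l}\le\frac{5\cdot10^4}{n}.$$

**Corollary IV.2.** Let $n\ge3$. The following hold for convergent randomized methods, on either class.

i) The optimal worst-case expected length lies between $10^{-7}n$ and $320n$.

ii) For each fixed $l\ge8$, the optimal worst-case value of $\mathbb EJ(2^{-l})$ is $\Theta(nl)$.

iii) For each $\varepsilon>0$, one method attains $\mathbb EJ(2^{-l})=O(l\log^{1+\varepsilon}l)$ as $l\to\infty$, uniformly over the class. No method attains $O(l\log l)$.

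## V. Conclusion

Client-wise KL assumptions do not improve the worst-case order of movement of a convergent algorithm in dimension $n\ge3$. Randomization improves it from infinite length to expected length $\Theta(n)$. Our hard objectives are very flat near their minimizers, so the results concern limiting behaviour rather than moderate accuracy. We leave open the sharp jump counts in the plane, and models in which clients solve non-convex subproblems exactly.

## References

[1] S. Zhou and G. Y. Li, "FedGiA: An efficient hybrid algorithm for federated learning," arXiv:2205.01438.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

[4] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

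[5] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.

[6] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *JMLR*, 2021.

[7] H. Karimi, J. Nutini, and M. Schmidt, "The Polyak-Łojasiewicz paper: A 10-year retrospective," arXiv:2611.17745.

[8] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, 1982.

[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

[11] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[12] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," COLT, 2020.

[13] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157.

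[14] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[15] O. Hinder and Y. Jiang, "Asymptotic lower bounds for continuous optimization," arXiv:2609.34303.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] R. G. Strongin and Y. D. Sergeyev, *Global Optimization with Non-Convex Constraints*, Kluwer, 2000.

[18] M. Grayson and C. Pugh, "Critical sets in 3-space," *Publ. Math. IHÉS*, 1993.

[19] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," SODA, 2020.

[20] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[21] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[22] D. Coppersmith, P. Doyle, P. Raghavan, and M. Snir, "Random walks on weighted graphs and applications to on-line algorithms," *J. ACM*, 1993.

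[23] S. Bubeck, C. Coester, and Y. Rabani, "The randomized $k$-server conjecture is false!" STOC, 2023.

[24] D. Aldous, "Random walk covering of some special trees," *J. Math. Anal. Appl.*, 1991.

[25] M. W. Hirsch, *Differential Topology*, Springer, 1976.

## Appendix A: Some Basics

All diffeomorphisms below are $C^\infty$ diffeomorphisms of $\mathbb R^n$. One is *supported in* an open set $\Omega$ if it is the identity outside a compact subset of $\Omega$. We use five standard facts.

- **(F1)** For each $d\ge1$ there is a surjection $[0,1]\to[0,1]^d$ that is Hölder with exponent $1/d$ [17].
- **(F2)** If $\gamma_\tau:[0,1]\to\Omega$, $\tau\in[0,1]$, is a smooth family of embeddings into an open set, then $\gamma_1=h\circ\gamma_0$ for a diffeomorphism $h$ supported in $\Omega$. This is the isotopy extension theorem [25, Ch. 8, Thm. 1.3].
- **(F3)** For $\varrho\le1$, a maximal $\varrho$-separated subset of the closed unit ball of $\mathbb R^d$ is a $\varrho$-net with between $\varrho^{-d}$ and $(3/\varrho)^d$ points.
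- **(F4)** The maximum of $N$ independent standard exponentials has mean at most $1+\ln N$. A sum $S$ of $2\lambda$ independent fair signs has $\mathbb E|S|=2\lambda\binom{2\lambda}{\lambda}4^{-\lambda}\ge\sqrt\lambda$.
- **(F5)** On $\mathcal P$, the objective has a minimizer in $B_1$. Hence $\|\nabla f(x)\|\le r(1+\|x\|)$. Also $\|\nabla f\|^2\le2r(f-f^*)$.

**Definition A.1 (Nest).** A *nest* is a sequence of members $(q_k,\Gamma_k)_{k\ge0}$. Here $q_k$ is a strictly convex quadratic with $\min q_k<1$, and $\Gamma_k$ is a diffeomorphism. We require $q_0(x)=4\|x\|^2$, $\Gamma_0=\mathrm{id}$, and
$$\{q_{k+1}\le2\}\subset\{q_k<1\},\qquad\Gamma_{k+1}=\Gamma_k\circ h_k,$$
where $h_k$ is supported in $\{q_k<1\}$. Write
$$P_k=q_k\circ\Gamma_k^{-1},\qquad U_k=\{P_k<1\},\qquad W_k=\{P_k\le2\}.$$
Then $W_k$ is compact, $W_{k+1}\subset U_k\subset W_k$, and $U_0=B_{1/2}$.

**Definition A.2 (Game).** A *game* in an open set $U$ is a finite rooted tree with a nonempty connected open set $O_\nu\subset U$ at each node $\nu$. The set of a child must be contained in that of its parent.

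## Appendix B: Proofs of All Theorems

### A. Key lemmas

**Lemma B.1.** Every nest determines a problem in $\mathcal P_{\rm KL}$, with $f$ coercive, such that:

a) the stationary points are the points of $\bigcap_kW_k$, and they are global minimizers;

b) outside $W_k$, every $f_i$ is determined by members $0,\dots,k$.

*Proof.* Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_k=\chi(P_k)$ and $\chi_{-1}=1$. Define
$$F=\sum_{k\ge0}\theta_k(\chi_{k-1}-\chi_k)P_k,\qquad\theta_0=\tfrac14 .$$
For $k\ge1$, the $k$th term is supported in $W_{k-1}$. Let $\theta_k$ be the largest number for which this term has $C^{k+1}$ norm at most $2^{-k}$ and
$$\theta_kP_k\le\theta_{k-1}\quad\text{on }W_{k-1}. \tag{3}$$
Then $F$ is $C^\infty$, and outside $W_k$ it depends only on members $0,\dots,k$. Every term is nonnegative and vanishes on $\bigcap_kW_k$, so these points minimize $F$.

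Take any other point $x$, and let $k$ be the first index with $x\notin U_k$. Near $x$,
$$F=(1-\chi_k)\theta_kP_k+\chi_k\theta_{k+1}P_{k+1}.$$
Thus $\nabla F=\alpha\nabla P_k+\beta\nabla P_{k+1}$ at $x$, where
$$\alpha=(1-\chi_k)\theta_k-\chi'(P_k)(\theta_kP_k-\theta_{k+1}P_{k+1}),\qquad\beta=\chi_k\theta_{k+1}.$$
By (3), both coefficients are nonnegative, and they are not both zero.

Let $z=\Gamma_k^{-1}(x)$. Since $q_k(z)\ge1$, the maps $\Gamma_k$ and $\Gamma_{k+1}$ agree near $z$. Choose $z^*$ with $q_{k+1}(z^*)<1$. Both $q_k$ and $q_{k+1}$ are strictly larger at $z$ than at $z^*$. By convexity, both have positive derivative at $z$ in the direction $z-z^*$. So does $F\circ\Gamma_k$, and hence $\nabla F(x)\ne0$.

It remains to split $F$ among the clients. The function $u=F-\|x\|^2$ is supported in $W_0=\overline{B_{1/\sqrt2}}$. An absolute constant $K$ bounds $|u|$, $\|\nabla u\|$ and $\|\nabla^2u\|$. By (3), the $\theta_k$ decrease and $F(0)\le1/4$. Therefore $\{F\le F(0)\}\subset W_0\subset B_1$.

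Fix vectors $b_i$, independent of the nest, with $\sum_ib_i=0$ and $\|b_i\|\ge K+2$. Put
$$f_i(x)=\frac r{K+2}\big(F(x)-2\langle b_i,x\rangle\big).$$
These losses have $r$-Lipschitz gradients, and their average is a positive multiple of $F$. Up to the same factor and an additive constant, $f_i$ equals $g_i=D^2+u$, where $D=\|x-b_i\|$.

Outside $W_0$ we have $g_i=D^2$ and $\|\nabla g_i\|^2=4g_i$. On $W_0$ we have $D\ge K+1$, so $0<g_i\le2D^2$ and $\|\nabla g_i\|\ge D$. Hence $b_i$ is the unique minimizer, and $\|\nabla g_i\|^2\ge g_i/2$ everywhere. Assumption IV.3 holds with $c_0=1/(2K+4)$. ∎

The next lemma places all possible futures of a game along one arc.

**Lemma B.2.** Let $n\ge3$. Given members $0,\dots,k$ of a nest and a game in $U_k$, the nest can be continued indefinitely in the following way. The current node is initially the root. At each step, one may stay at the current node or move to a child, and may name any integer $N$. There are then $N$ candidates for the next member whose sets $W$ are pairwise disjoint and lie in the set $O_\nu$ of the current node. Any candidate may be taken.

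*Proof.* Put $\Omega=\{q_k<1\}$ and $O'_\nu=\Gamma_k^{-1}(O_\nu)$. There are a path $\gamma:[0,1]\to\Omega$ and closed nondegenerate intervals $I_\nu$, nested along the tree, such that
$$\gamma(I_\nu)\subset O'_\nu\quad\text{for all }\nu. \tag{4}$$
Indeed, for a leaf take a constant path. For another node, traverse the paths of its children in turn, joining them inside the connected open set $O'_\nu$.

Condition (4) survives uniformly small perturbations, so we may take $\gamma$ polynomial. The difference quotient $(\gamma(s)-\gamma(s'))/(s-s')$ is then a polynomial map on $[0,1]^2$. Its image has measure zero because $n\ge3$. For a small vector $a$ outside this image, $\gamma(s)-sa$ is injective and has nonzero derivative. We may therefore assume that $\gamma$ is an embedding.

For small $\varepsilon>0$, the embeddings
$$s\mapsto\gamma(0)+\varepsilon\,\frac{\gamma(\tau s)-\gamma(0)}{\tau},\qquad0\le\tau\le1,$$
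stay in $\Omega$. They join the segment $\ell(s)=\gamma(0)+\varepsilon s\gamma'(0)$ to a shrunken copy of $\gamma$. Dilation about $\gamma(0)$ joins that copy to $\gamma$ inside the convex set $\Omega$. By (F2), $\gamma=h\circ\ell$ for some $h$ supported in $\Omega$.

Put $\Gamma=\Gamma_k\circ h$ and $L_\nu=\ell(I_\nu)$. By (4), there is $\delta>0$ such that $\Gamma(L_\nu+w)\subset O_\nu$ for all $\nu$ and all $\|w\|<\delta$.

All further members use $\Gamma$. We maintain an offset $w$ with
$$\|w\|<\delta,\qquad L_\nu+w\subset\{q<1\}, \tag{5}$$
where $q$ is the latest quadratic and $\nu$ is the current node. Initially $w=0$. Moving to a child preserves (5).

Choose $N$ distinct offsets near $w$ that satisfy (5) and differ by vectors orthogonal to $\ell$. The corresponding translates of $L_\nu$ are disjoint and lie in the open set $\{q<1\}\cap\Gamma^{-1}(O_\nu)$. Enclose them in the interiors of disjoint thin ellipsoids $\{\tilde q\le1\}$ inside that set. For each, take the candidate $2+\lambda(\tilde q-1)$, with $\lambda$ so large that it is below $1$ on the translate. Every candidate preserves (5). ∎

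For randomized methods, the problem must be chosen independently of the seed. Below, $\dagger$ marks failure.

**Lemma B.3.** Let $n\ge3$. Fix a method that converges on $\mathcal P_{\rm KL}$, a game in $B_{1/2}$, and $\varepsilon>0$. There are integers $k_\nu$, strictly increasing along the tree, with the following property. On one probability space there are random problems $f^\nu\in\mathcal P_{\rm KL}$, independent of the seed, and random elements $\xi_\nu\in O_\nu\cup\{\dagger\}$ such that:

a) $\mathbb P(\xi_\nu=\dagger)\le\varepsilon$, and descendants inherit the value $\dagger$;

b) if $\xi_\nu\ne\dagger$, then it equals the output $x^{k_\nu}$ on $f^{\nu'}$, both for $\nu'=\nu$ and for every descendant $\nu'$ of $\nu$.

*Proof.* Take integers $N_k$ with $\sum_k1/N_k\le\varepsilon/2$. Let $\iota_k$ be independent and uniform on $\{1,\dots,N_k\}$, independently of the seed. Fix a deterministic rule for listing the candidates in Lemma B.2.

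We proceed from the root. Suppose the times of all proper ancestors of $\nu$ are defined. Build a nest by following the path to $\nu$, leaving each proper ancestor $\nu''$ after step $k_{\nu''}$ and then staying at $\nu$ forever. At step $k$, take candidate $\iota_k$ out of $N_k$. Lemma B.1 gives a problem $f^\nu$ whose stationary points lie in the open set $O_\nu$.

The method converges almost surely on $f^\nu$. We can therefore choose $k_\nu$, larger than the times of the ancestors, such that
$$\mathbb P(x^{k_\nu}\notin O_\nu)\le\frac{\varepsilon}{2M},$$
where $M$ is the number of nodes. The nests of $\nu$ and of its descendants share members $0,\dots,k_\nu$.

Call a run *blind up to $k$* if its $j$th query lies outside $W_j$ for every $j\le k$. By Lemma B.1(b) and induction, this event depends only on the seed and members $0,\dots,k$. On this event, the same is true of $x^0,\dots,x^k$ and of the next query. That query lies in at most one of the $N_{k+1}$ candidate sets, and $\iota_{k+1}$ is independent of the past. So blindness is ever lost with probability at most $\varepsilon/2$.

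Set $\xi_\nu=x^{k_\nu}$ if the run on $f^\nu$ is blind up to $k_\nu$, this output lies in $O_\nu$, and no proper ancestor has value $\dagger$. Otherwise set $\xi_\nu=\dagger$. A union bound gives a), and the shared members give b). ∎

The last lemma concerns a random deletion process on binary words. Let $1=\mu_0\le\mu_1\le\dots\le\mu_L$ be powers of two, and put $T_l=2\mu_l/\mu_{l-1}$. Define *visits* recursively.

- A visit to a word of length $L$ takes one step and deletes that word, if it is still present.
- For $1\le l\le L$, a visit to a word $w$ of length $l-1$ consists of $T_l$ consecutive visits. Each is to $w0$ or $w1$, as decided by a fresh fair coin.

The *level* of a visit is the length of its word. Perform one visit to the empty word, which takes $T=T_1\cdots T_L$ steps. Let $A_t\subset\{0,1\}^L$ be the set of words remaining after $t$ steps.

An *evader* is a sequence $\omega_t\in A_t\cup\{\dagger\}$, $0\le t\le T$, in which $\dagger$ is absorbing. Each $\omega_t$ may depend only on the first $t$ steps and on independent randomness. Let $\kappa_l$ be the expected number of steps at which its prefix of length $l$ changes. Entering $\dagger$ counts as a change for every $l\ge0$.

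**Lemma B.4.** For every evader,
$$\mathbb P(\omega_T\ne\dagger)\le\sum_{l=1}^L\frac{\kappa_l}{\mu_l},\qquad\mathbb P(A_T=\emptyset)\le4\Big(\sum_{l=1}^L\mu_l^{-1/2}\Big)^{-1}.$$

*Proof.* Call a visit to $w$ a *hit* if the evader has prefix $w$ just before the visit begins. Let $\eta_l$ be the expected number of hits of level $l$.

Visits of one level occupy disjoint blocks of steps. So the expected number of hits of level $l-1$ during which the prefix of length $l-1$ does not change is at least $\eta_{l-1}-\kappa_{l-1}$. Each of them contains $T_l$ visits of level $l$ that begin with the evader's prefix equal to the word of the enclosing visit.

Whether a visit begins in this way is decided before its coin is tossed. If it does, it is a hit with conditional probability $1/2$. Hence $\eta_l\ge\frac12T_l(\eta_{l-1}-\kappa_{l-1})$, that is,
$$\frac{\eta_l}{\mu_l}\ge\frac{\eta_{l-1}-\kappa_{l-1}}{\mu_{l-1}}.$$
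A hit of level $L$ deletes the evader's word, so $\eta_L\le\kappa_L$. Also $\eta_0-\kappa_0=\mathbb P(\omega_T\ne\dagger)$. Summing over $l$ gives the first bound.

For the second, let $w_0$ be the empty word. Let $w_l$ be the less visited child of $w_{l-1}$, with ties broken in a fixed way. Let $Z_l$ be the total number of visits to $w_l$, so that $Z_0=1$.

Condition on all coins of levels below $l$, and put $\lambda=Z_{l-1}\mu_l/\mu_{l-1}$. Then $Z_l=\lambda-|S|/2$, where $S$ is a sum of $2\lambda$ fair signs. If $\lambda>0$, concavity and (F4) bound the conditional mean of $\sqrt{Z_l}$ by
$$\sqrt\lambda-\frac{\mathbb E|S|}{4\sqrt\lambda}\le\sqrt\lambda-\frac14 .$$
It follows that
$$\mathbb E\sqrt{Z_l/\mu_l}\le\mathbb E\sqrt{Z_{l-1}/\mu_{l-1}}-\frac{\mathbb P(Z_{l-1}>0)}{4\sqrt{\mu_l}}.$$
If $A_T=\emptyset$, then every $Z_l$ is positive. Summing over $l$ completes the proof. ∎

### B. Proof of Theorem IV.1

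By (F5), $f$ is $G$-Lipschitz on $Q_0$. We claim that throughout epoch $j$,
$$z\in Q_j,\qquad f(z)<\min_{\partial Q_j}f. \tag{6}$$
Assumption IV.2 gives this for $j=0$.

Whenever $t$ receives a positive increment, every parameter $\tau\in[0,1]$ in the closed interval just crossed satisfies
$$f(\gamma_j(\tau))\ge f(x)-\tfrac12\big(f(x)-f(z)\big)>f(z).$$
The value $f(z)$ never increases. So at the end of the epoch $f>f(z)$ on all of $E_j$, and (6) passes to $Q_{j+1}$. In particular, every minimizer of $f$ over $Q_j$ is interior, and hence stationary.

Suppose epoch $j$ never ends. Then $t$ converges, so the outputs converge and $f(x)-f(z)\to0$. The nets give $f(z)\to\min_{Q_j}f$, so the limit is stationary. If every epoch ends, the boxes shrink to one point, which is the limit of the outputs. It is stationary because each box contains a stationary point.

Within epoch $j$ the parameter $t$ is monotone, so these outputs have $(n-1)$-variation at most $K_j$. The move to the next epoch is at most $\operatorname{diam}Q_j\le2\sqrt n\,2^{-\lfloor j/n\rfloor}$. Splitting the increments by epoch and applying Minkowski's inequality gives
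$$V_{n-1}\le\sum_j(K_j+\operatorname{diam}Q_j)\le C_n .$$
The bound on $J$ follows from (1). ∎

### C. Proof of Theorem IV.2

*A grid game.* Divide a cube of side $a$ into $N^n$ cubes of side $b=a/N$, and call their centres grid points. A *rod* is the segment joining the two ends of an axis-parallel row of grid points. There are $N^{n-1}$ rods in each direction. A *move* deletes at most one rod in each direction. The nodes of the game are the sequences of at most $T=\lfloor N^{n-1}/(4n)\rfloor$ moves.

Join two independent uniform grid points by changing one coordinate at a time. This uses one uniformly distributed rod in each direction. At any node $\nu$, all these rods survive with probability at least $1-nT/N^{n-1}\ge3/4$.

Hence the union of the surviving rods has a component $S_\nu$ containing at least three quarters of the grid points. This component is unique, and it shrinks from parent to child. The open $b/4$-neighbourhoods $O_\nu$ of the sets $S_\nu$ form a game inside the cube.

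*The oracle.* Start such a game in $U_0$. At the $k$th query, apply Lemma B.2 with two candidates, and take one whose set $W_k$ misses the query. By Lemma B.1(b), the answer is now determined, however the nest is continued.

When an output $x$ lies in the current set $O_\nu$, record it. If $\nu$ is not a leaf, delete all rods at distance less than $b/2$ from $x$. This is a legal move, because parallel rods are at least $b$ apart. If $\nu$ is a leaf, start a new grid game in a cube inside the latest $U_k$.

This procedure defines an infinite nest. All answers agree with the problem that Lemma B.1 associates with it.

If the oracle stays at some node $\nu$ forever, then the outputs eventually avoid the open set $O_\nu$, which contains every stationary point. This is the first alternative in i).

Otherwise every game is completed. Consecutive recorded outputs in one game are at least $b/2-b/4$ apart. Thus
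$$J(\rho)\ge\Big\lfloor\frac{N^{n-1}}{4n}\Big\rfloor\quad\text{for }\rho=\frac a{4N}. \tag{7}$$
In the $i$th game, $a$ is fixed before $N$. Since $\rho^{n-1}\Psi(\rho)\to0$, we can choose $N$ so that $\rho\le1/i$ and the right side of (7) is at least $i\Psi(\rho)$. This proves i).

For ii), convergence excludes the first alternative. Take $\Psi(\rho)=\rho^{1-n}/\ln(1/\rho)$ and apply (1). For the bound at a given $\rho$, use $N=\lfloor a/(4\rho)\rfloor$ in the first game, where $a$ depends only on $n$. ∎

### D. Proof of Corollary IV.1

We recall round $t$ of FedGiA, writing $g_i=\nabla f_i(x^t)/m$. A selected client repeats $k_0$ times the updates
$$x_i\leftarrow x^t-(H_i/m+\sigma I)^{-1}(g_i+\pi_i),\qquad\pi_i\leftarrow\pi_i+\sigma(x_i-x^t).$$
Any other client sets $x_i=x^t$ and $\pi_i=-g_i$. Then $x^{t+1}$ is the average of the points $z_i=x_i+\pi_i/\sigma$.

With the selections fixed, this is a deterministic method. Take the problem from Theorem IV.2(i) with $\Psi(\rho)=1/\rho$. By (1), the iterates cannot converge to a stationary point with finite length.

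Put $\lambda=m\sigma\ge6r$ and $R_i=H_i(H_i+\lambda I)^{-1}$, so that $0\preceq R_i\preceq I/7$. Let $d_i^t=m(g_i+\pi_i)$ at the start of round $t$. Each local update multiplies this residual by $R_i$. Thus a selected client has
$$\lambda(z_i-x^t)=-\nabla f_i(x^t)+(2R_i-I)R_i^{k_0-1}d_i^t .$$
For any other client, the last term and the final residual are zero. With $D_t=\max_i\|d_i^t\|$, we obtain
$$\lambda\|x^{t+1}-x^t\|\le\|\nabla f(x^t)\|+D_t,$$
$$D_{t+1}\le r\|x^{t+1}-x^t\|+\tfrac17D_t\le\tfrac16\|\nabla f(x^t)\|+\tfrac{13}{42}D_t .$$
If $\sum_t\|\nabla f(x^t)\|$ were finite, then $\sum_tD_t$ and the length would be finite, and the limit would be stationary. So this sum diverges, and (F5) gives the claim. ∎

### E. Proof of Theorem IV.3

By (F3), $1+\ln|\mathcal N_i|\le5n2^i$. By (F4) and Cauchy condensation,
$$\mathbb E\sum_ia_i\max_we_{i,w}\le5n\sum_{i\ge0}\frac{2^i}{\phi_{2^i}}\le10n\sum_{l\ge1}\frac1{\phi_l}\le1. \tag{8}$$
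So $X$ is almost surely continuous on the compact space of branches.

The sets $\mathcal T_t$ are closed, decreasing, and independent of the noise. They are also nonempty. To see this, take a branch $v$ with $v_t$ within $\varrho_t$ of a global minimizer. For $i\le t$, the point $v_i$ is within $2\varrho_i$ of that minimizer. Since $f$ is $2r$-Lipschitz on $\overline{B_1}$, we get $v\in\mathcal T_{t+1}$. The same Lipschitz bound and (2) give
$$f(x(v))\le f^*+10r\varrho_t\quad\text{for every }v\in\mathcal T_{t+1}. \tag{9}$$

Let $M_t=\max_{\mathcal T_t}X$. Fix $i$ and $t$, and condition on the noise at all levels other than $i$. For $w\in\mathcal N_i$, put
$$Y_w^t=\max\{X(v)-a_ie_{i,w}:\ v\in\mathcal T_t,\ v_i=w\},\qquad\max\emptyset=-\infty .$$
These numbers are now fixed, and they are nonincreasing in $t$. Almost surely $v^t_i$ is the unique maximizer of the score $Y_w^t+a_ie_{i,w}$.

Condition further on the event $v_i^t=w$ and on all $e_{i,w'}$ with $w'\ne w$. By memorylessness, $w$ leads every other point by at least $a_ie'$, where $e'$ is a standard exponential. Put $\Delta=Y^t_w-Y^{t+1}_w\in[0,\infty]$.

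No score increases from phase $t$ to phase $t+1$. So $w$ can lose the lead only if $a_ie'\le\Delta$, and in every case $M_t-M_{t+1}\ge\min\{a_ie',\Delta\}$. Moreover,
$$\mathbb P(a_ie'\le\Delta)=1-e^{-\Delta/a_i}=\frac1{a_i}\,\mathbb E\min\{a_ie',\Delta\}.$$
Removing the conditioning gives
$$\mathbb P(v_i^{t+1}\ne v_i^t)\le\frac1{a_i}\,\mathbb E(M_t-M_{t+1}).$$
Sum over $t$, using $M_t\ge0$ and (8). The expected number of changes of $v_i^t$ is at most $1/a_i=\phi_{2^i}$.

If $2^i\le l<2^{i+1}$, then $2^{-l}\ge4\varrho_i$. By (2), every jump of size at least $2^{-l}$ requires such a change. Hence $\mathbb EJ(2^{-l})\le\phi_{2^i}\le\phi_l$. All jump counts are therefore almost surely finite, so the outputs converge. By (9), the limit is a global minimizer. ∎

### F. Proof of Theorem IV.4

*A first bound.* The sequence $\Phi_l$ is nondecreasing. Apply Lemma B.3 to the root $B_{1/2}$ with two children, the open balls of radius $1/8$ about $(\pm1/4,0,\dots,0)$. Every point is at least $1/8$ from one of these balls. With probability at least $1-2\varepsilon$, the run on one of the two child problems therefore makes a jump of size at least $1/8$. Letting $\varepsilon\to0$ gives
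$$\Phi_l\ge\tfrac12\quad\text{for }l\ge3. \tag{10}$$

*Parameters.* Put $d=\lfloor(n-1)/2\rfloor\ge n/4$. Take any $K\ge1$ with $\Phi_{3K+5}<\infty$. If there is none, the theorem is trivial. Set
$$L=dK,\qquad\psi_l=4\Phi_{3\lceil l/d\rceil+5},\qquad\Sigma=\sum_{l=1}^L\frac1{\psi_l}.$$
We show that $\Sigma\le1024$, and may assume $\Sigma\ge16$. Run the deletion process with $\mu_l$ equal to the largest power of two not exceeding $(\Sigma\psi_l/16)^2$. Then
$$\sum_{l=1}^L\mu_l^{-1/2}\ge16,\qquad\sum_{l=1}^L\frac{\psi_l}{\mu_l}\le\frac{512}\Sigma. \tag{11}$$

*From words to connected sets.* By (F3), there are $1/2$-separated points $y(w)$, $w\in\{0,1\}^d$, in the closed unit ball of $\mathbb R^d$. Split $\omega\in\{0,1\}^L$ into blocks $w_1,\dots,w_K$ of length $d$, and put
$$u(\omega)=\sum_{j=1}^K8^{-j}y(w_j).$$
Then $\|u(\omega)\|\le1/7$. If two words differ within their first $j$ blocks, then
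$$\|u(\omega)-u(\tilde\omega)\|\ge\Big(\frac12-\frac27\Big)8^{-j}=\frac3{14}\,8^{-j}. \tag{12}$$

For a nonempty set $A$ of words, define
$$S(A)=\big\{\big(s/4,\ (1-s)u(\alpha),\ s\,u(\beta)\big):\ s\in[0,1],\ \alpha,\beta\in A\big\},$$
appending a zero coordinate if $n$ is even. This set is a complete bipartite graph drawn with straight edges, so it is connected. Its open $\delta$-neighbourhood $O(A)$, with $\delta=10^{-3}8^{-K}$, lies in $B_{1/2}$.

Form a game whose nodes are the possible histories of the first $t\le T$ steps with $A_t\ne\emptyset$. Give such a node the set $O(A_t)$. Apply Lemma B.3 with $\varepsilon=1/4$, and run the deletion process independently of its probability space. Let $\xi_t$ be the element attached to the history at time $t$, with $\xi_t=\dagger$ if $A_t=\emptyset$.

By Lemma B.3(b), the points $\xi_t\ne\dagger$ form a subsequence of the outputs of one run. This is the run on the problem of the last node reached. That problem is independent of the seed, so this run satisfies $\mathbb EJ(2^{-l})\le\Phi_l$ for all $l$.

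*From outputs to an evader.* When $\xi_t\ne\dagger$, use a fixed measurable rule to choose a nearest point of $S(A_t)$ and parameters $(s_t,\alpha_t,\beta_t)$ for it. Define a *side* as follows.

- The side starts as left if $s_0\le1/2$, and as right otherwise.
- It changes from left to right when $s_t>3/4$.
- It changes from right to left when $s_t<1/4$.

Put $\omega_t=\alpha_t$ on the left side and $\omega_t=\beta_t$ on the right side. Put $\omega_t=\dagger$ when $\xi_t=\dagger$. This is an evader.

At each change of side, $s$ has moved by more than $1/4$ since the previous change, or since time $0$. Over that interval the output has moved by more than $1/16-2\delta$. So there are at most $J(2^{-8})$ changes of side.

Now suppose that the side is left at two consecutive times and that the evader's word changes within its first $j$ blocks. Write $s,u$ and $\tilde s,\tilde u$ for the values of $s_t,u(\alpha_t)$ at these times. Let $D$ be the distance between the two chosen nearest points. Then $|s-\tilde s|\le4D$, and
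$$\tfrac14\|u-\tilde u\|\le(1-s)\|u-\tilde u\|\le\|(1-s)u-(1-\tilde s)\tilde u\|+|s-\tilde s|\,\|\tilde u\|\le\tfrac{11}7D .$$
By (12), $D\ge\frac3{88}8^{-j}$. The outputs thus differ by at least $D-2\delta\ge2^{-3j-5}$. The right side is symmetric.

Adding one for a possible entry into $\dagger$ and using (10), we obtain, with $j=\lceil l/d\rceil$,
$$\kappa_l\le2\Phi_{3j+5}+1\le\psi_l .$$

*Conclusion.* Lemma B.4 and (11) give $\mathbb P(A_T=\emptyset)\le1/4$. Together with Lemma B.3(a), this gives $\mathbb P(\omega_T\ne\dagger)\ge1/2$. The first bound in Lemma B.4 and (11) then yield $1/2\le512/\Sigma$, so $\Sigma\le1024$.

In other words, $\sum_{j\le K}1/\Phi_{3j+5}\le4096/d$ for every admissible $K$. By monotonicity,
$$\sum_{l\ge8}\frac1{\Phi_l}\le3\sum_{j\ge1}\frac1{\Phi_{3j+5}}\le\frac{12288}d\le\frac{5\cdot10^4}n .\qquad∎$$

### G. Proof of Corollary IV.2

i) The outputs of Algorithm 2 lie in $\overline{B_1}$. Grouping the steps by size gives $V_1\le4\sum_{l\ge1}2^{-l}J(2^{-l})$. With $\phi_l=10n\,l(l+1)$, Theorem IV.3 yields $\mathbb EV_1\le320n$.

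Conversely, if $\mathbb EV_1\le\Lambda$ on $\mathcal P_{\rm KL}$, then $\Phi_l\le2^l\Lambda$ by (1). Theorem IV.4 gives $2^{-7}/\Lambda\le5\cdot10^4/n$, so $\Lambda\ge10^{-7}n$.

ii) For the upper bound, apply Theorem IV.3 with $\phi_j=20nl\cdot2^{\max\{j-l,0\}}$. For the lower bound, monotonicity and Theorem IV.4 give $(l-7)/\Phi_l\le5\cdot10^4/n$.

iii) The series $\sum_{l\ge2}1/(l\log^{1+\varepsilon}l)$ converges, while $\sum_{l\ge2}1/(l\log l)$ diverges. Theorems IV.3 and IV.4 give the two claims. ∎
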